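\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\adh}{adh}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\W}[1]{\mathsf{W[#1]}}
\newcommand{\Open}{\textsc{Max Open $k$-Influence}}
\newcommand{\Closed}{\textsc{Max Closed $k$-Influence}}
\newcommand{\Infl}{\textsc{$(k,\ell)$-Influence}}

\title{Which Threshold Rules Make Influence Maximization Tractable?\\ A Parameterized Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ seed vertices of a graph so as to activate as many vertices as possible, where a vertex turns active once the number of its active neighbors reaches its threshold. A vertex of degree $d$ and threshold $t$ has \emph{type} $(d,t)$. We classify the problem according to the set of allowed types, for every finite set and for every infinite set satisfying a mild constructibility condition. With respect to parameter $k$, one of three cases occurs: the problem is fixed-parameter tractable; it is $\W1$-hard but $O(2^k)$-approximable in polynomial time; or, unless $\FPT=\W2$, it has no $n^{1-\eps}$-approximation in fpt-time for any $\eps>0$. The classification rests on two new algorithms. If every threshold is at least half the degree, the problem can be solved exactly in $2^{O(k\Delta\log(k\Delta))}n^{O(1)}$ time, where $\Delta$ is the maximum degree. If every threshold is at least the degree minus one, it is $2^k$-approximable in polynomial time on all graphs.
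\end{abstract}

\section{Introduction}

Threshold processes on graphs describe how opinions, products or failures travel through a network~\cite{Peleg,KKT,Chen}. In the deterministic model, each vertex $v$ of an undirected graph carries a threshold $\thr(v)$. Some \emph{seeds} are active at the start, and any other vertex $v$ turns active as soon as $\thr(v)$ of its neighbors are. \textsc{Target Set Selection} asks for the fewest seeds that activate the whole graph~\cite{Chen}. Its parameterized complexity has been examined for many structural restrictions of the graph, such as treewidth and clique-width~\cite{BHLN,CNNW,Hartmann}.

Bazgan, Chopin, Nichterlein and Sikora~\cite{BCNS} considered the maximization version, in which $k$ seeds should activate as many vertices as possible. They compared three threshold rules. For majority thresholds, and for thresholds at most two, they excluded an $n^{1-\eps}$-approximation in fpt-time with respect to (w.r.t.) parameter $k$, unless $\FPT=\W2$. For unanimity thresholds they proved $\W1$-hardness, gave a polynomial-time $2^k$-approximation, and showed fixed-parameter tractability on graphs of bounded degree. Both algorithms use the fact that, under unanimity, the process stops after one round.

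Further lower bounds are known for individual rules. The same authors excluded fpt cost approximations of \textsc{Target Set Selection} for majority and constant thresholds, unless $\FPT=\W{P}$~\cite{BCNS2}. The unanimity case contains \textsc{Densest $k$-Subhypergraph}, for which Manurangsi \emph{et al.}~\cite{MRS} excluded a ratio $2^{o(k)}$ in fpt-time under the Strongish Planted Clique Hypothesis. The rules $\thr(v)=\deg(v)-s$ have been studied in the language of cores. For $s\ge2$, activating the whole graph is $\W{P}$-hard even for bounded degree (Mathieson~\cite{Mathieson}, corrected in~\cite{LMS}). For $s\le 1$, Luo \emph{et al.}~\cite{LMS} showed that the maximization problem is $\W1$-hard w.r.t.\ $k$, but fixed-parameter tractable w.r.t.\ $k$ plus the number of vertices left inactive.

Here we treat the threshold rule itself as the variable. Which rules behave like unanimity, which behave like majority, and does anything lie in between?

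\paragraph{Our results}
A \emph{type} is a pair of integers $(d,t)$ with $1\le t\le d$, and the type of a vertex $v$ is $(\deg(v),\thr(v))$. For a set $\Gamma$ of types, a \emph{$\Gamma$-graph} is a graph with thresholds in which every vertex has its type in $\Gamma$. Let $\Gamma_1$ and $\Gamma_u$ consist of the types of $\Gamma$ with $t=1$ and with $t=d$, respectively.

A set of types is \emph{dense} if some polynomial-time algorithm, given $m$ in unary, outputs in unary a member with $d\ge m$. We call $\Gamma$ \emph{admissible} if each of $\Gamma$, $\Gamma_1$ and $\Gamma_u$ is finite or dense. All finite sets and all rules in Table~\ref{tab} are admissible, and only our lower bounds use this assumption. Consider the following conditions.
\begin{itemize}
\item[(T1)] Every type in $\Gamma$ has $t=1$.
\item[(T2)] $\Gamma$ is finite and every type in $\Gamma$ has $t\ge d/2$.
\item[(T3)] Every type in $\Gamma$ has $t\ge d-1$.
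\item[(T4)] $\Gamma=\Gamma_1\cup\Gamma_u$, and at least one of $\Gamma_1,\Gamma_u$ is finite.
\end{itemize}
As in~\cite{BCNS}, \Closed{} counts the seeds among the activated vertices, \Open{} does not, and \Infl{} is the decision version.

\begin{theorem}\label{th:main}
Let $\Gamma$ be admissible. The following holds on $\Gamma$-graphs, with parameter $k$.
\begin{enumerate}
\item If (T1) or (T2) holds, then \Open{} and \Closed{} can be solved exactly in fpt-time.
\item Otherwise, if (T3) or (T4) holds, then \Infl{} is $\W1$-hard, and both maximization problems are $O(2^k)$-approximable in polynomial time.
\item Otherwise, for every $\eps>0$, neither maximization problem is $n^{1-\eps}$-approximable in fpt-time, unless $\FPT=\W2$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Allowed types & Degree at most a fixed $\Delta\ge3$ & Unbounded degree\\
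\hline
$t=d$ & FPT \cite{BCNS} & intermediate \cite{BCNS}\\
$t\ge d-1$ & FPT & intermediate\\
$t\ge d-2$ & inapproximable & inapproximable\\
$t=\lceil\rho d\rceil$, $\frac12<\rho<1$ & FPT & inapproximable\\
$t=\lceil d/2\rceil$ & FPT & inapproximable \cite{BCNS}\\
$t\in\{1,d\}$ & intermediate & inapproximable\\
$t\le2$ & inapproximable & inapproximable \cite{BCNS}\\
\hline
\end{tabular}
\caption{Examples of Theorem~\ref{th:main}. ``FPT'', ``intermediate'' and ``inapproximable'' stand for its cases 1, 2 and 3. The number $\rho$ is a fixed rational.}
\label{tab}
\end{table}

Thus both positive results of~\cite{BCNS} extend to rules with arbitrarily long cascades, but they extend to different rules. Tractability for bounded degree survives down to majority thresholds (Theorem~\ref{th:fpt}), where the problem is $\mathsf{NP}$-hard already for maximum degree four~\cite{DKS}. The $2^k$-approximation survives if every vertex may ignore one inactive neighbor (Theorem~\ref{th:approx}), but not if it may ignore two. On $d$-regular graphs with a uniform threshold $t$, that is, for bootstrap percolation, the intermediate case disappears (Corollary~\ref{cor:regular}).

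Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:inapprox} proves the inapproximability results. Section~\ref{sec:positive} treats the remaining rules, first on general graphs and then on bounded degree graphs, and completes the proof of Theorem~\ref{th:main}. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries \& Basic Observations}\label{sec:prelim}

\paragraph{Graph terminology}
Graphs are finite, simple and undirected, and $n$ is the number of vertices of the input graph $G=(V,E)$. For a vertex set $X$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$. We write $e(u,X)$ for the number of neighbors of $u$ in $X$. A subscript indicates the graph when necessary. Components are identified with their vertex sets.

\paragraph{Parameterized complexity and approximation}
\emph{Fpt-time} means $f(k)\,n^{O(1)}$ time for a computable function $f$. Recall that $\FPT\subseteq\W1\subseteq\W2\subseteq\W{P}$. W.r.t.\ the solution size, \textsc{Clique} is $\W1$-complete and \textsc{Dominating Set} is $\W2$-complete. Deciding whether a monotone circuit is satisfied by some set of at most $k$ true inputs is $\W{P}$-complete~\cite{DF}. An $r$-approximation returns a solution of value at least $\opt/r$. In statements about a fixed $\Gamma$, hidden constants may depend on $\Gamma$ and $\eps$.

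\paragraph{Problems definition}
We assume $k\ge1$ and $1\le\thr(v)\le\deg(v)$ for all $v$. For a seed set $S$, let $\sigma[S]$ be the set of vertices that are eventually active, and let $\sigma(S)=\sigma[S]\setminus S$. Among the sets $S$ with $|S|\le k$, \Open{} maximizes $|\sigma(S)|$ and \Closed{} maximizes $|\sigma[S]|$. \Infl{} asks whether $|\sigma(S)|\ge\ell$ can be achieved.

\paragraph{Basic results}
An \emph{activation order} for $S$ is a linear order of $\sigma[S]$ that starts with $S$ and in which every $v\in\sigma(S)$ has at least $\thr(v)$ earlier neighbors. Sorting by activation time gives one. The words ``earlier'' and ``first'' refer to such an order. We use two facts throughout. First, $A\subseteq\sigma[X]$ implies $\sigma[A]\subseteq\sigma[X]$. Second, call $v$ \emph{unanimous} if $\thr(v)=\deg(v)$. A unanimous vertex of $\sigma(S)$ comes after all its neighbors, so it never helps to activate another vertex.

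The next observation is from~\cite{BCNS}. It includes the exact case $r=1$.

\begin{lemma}\label{lem:closed}
An $r$-approximate solution of \Open{} can be turned in polynomial time into an $r$-approximate solution of \Closed.
\end{lemma}

\begin{proof}
Add inactive vertices to the solution $S$, one at a time, until there are $k$ seeds or all vertices are active. The closed value is then at least $\min\{n,k+|\sigma(S)|\}$. The closed optimum is at most $\min\{n,k+\opt\}$, where $\opt$ is the open optimum.
\end{proof}

\section{Parameterized inapproximability}\label{sec:inapprox}

In this section we prove the third case of Theorem~\ref{th:main}. Since $\Gamma$ may consist of a single type, we cannot adjust degrees with pendant vertices. All our reductions use the following construction instead.

\paragraph{Basic construction}
Fix a type $(d_0,t_0)\in\Gamma$ with $t_0\ge2$. A \emph{skeleton} is a graph $H$ in which each vertex $v$ is assigned a type $(d_v,t_v)\in\Gamma$ with $\deg_H(v)\le d_v$. Its \emph{completion} is built as follows. Give $v$ threshold $t_v$ and $d_v-\deg_H(v)$ free edge ends. If the total number of free ends is odd, then some $d_v$ is odd, and we add an isolated \emph{spare} vertex of that type with $d_v$ free ends. Now pair the free ends arbitrarily. For a pair of ends at $u$ and $v$, possibly with $u=v$, add a \emph{plug}: a copy of $K_{d_0+1}$ with one edge $xy$ removed, attached by the edges $ux$ and $vy$. All plug vertices get threshold $t_0$.

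\begin{lemma}\label{lem:plug}
The completion is a $\Gamma$-graph with $O(\sum_{v\in V(H)}d_v)$ vertices. A plug that contains no seed contains no active vertex. Hence, with at most $K$ seeds, at most $K(d_0+1)+1$ active vertices lie outside $H$.
\end{lemma}

\begin{proof}
The types and the size are immediate. In a plug without seeds, the first active vertex would need $t_0\ge2$ neighbors outside the plug, but it has at most one.
\end{proof}

\paragraph{Inapproximability results}
We start with the rules that contain a type strictly between threshold one and unanimity. We simulate a monotone circuit, as in~\cite{BCNS2,Mathieson}, and append many levels that a few misplaced seeds cannot activate, as in~\cite{BCNS}. The difficulty is to do so with prescribed types.

\begin{theorem}\label{th:WP}
Let $\Gamma$ be admissible, violate (T2) and (T3), and contain a type $(d_0,t_0)$ with $1<t_0<d_0$. For any $\eps>0$, neither \Open{} nor \Closed{} on $\Gamma$-graphs is $n^{1-\eps}$-approximable in fpt-time, unless $\FPT=\W{P}$.
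\end{theorem}

\begin{proof}
Assume $\eps<1$. We first choose a type $(d,t)\in\Gamma$ and constants $a\ge1$, $h\ge0$ with
\[
t=h+a\qquad\text{and}\qquad d\ge h+2a+1 .
\]
If some type has $d\ge2t+1$, take it, with $a=t$ and $h=0$. Otherwise $\Gamma$ is infinite, because (T2) fails, and hence dense. As (T3) fails, some type has $d\ge t+2$; take it, with $a=1$ and $h=t-1$.

The skeleton has $h$ \emph{hubs}, whose type is chosen later. Every other vertex is a relay or a valve. A \emph{relay} has type $(d,t)$ and is adjacent to all hubs. So it has room for $2a+1$ further edges, and if the hubs are active it needs $a$ further active neighbors. A \emph{valve} has type $(d_0,t_0)$ and thus room for $t_0+1$ edges.

\emph{The circuit.}
Let $C$ be a monotone circuit and $k$ an integer. The number of seeds will be $K=a^2k+h$. We create a gap by the hashing argument of Marx~\cite{Marx}. Compute in fpt-time a family $\Phi$ of maps from the inputs to $\{1,\dots,2K\}$ such that every set of at most $2K$ inputs is mapped injectively by some member~\cite{AYZ}. For a set $X$ of true inputs, put
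\[
C'(X)=\bigwedge_{\varphi\in\Phi}\ \bigvee_{J\subseteq\{1,\dots,2K\},\,|J|=k} C\bigl(X\cap\varphi^{-1}(J)\bigr).
\]
A set of at most $k$ inputs that satisfies $C$ also satisfies $C'$. If a set of at most $2K$ inputs satisfies $C'$, then an injective $\varphi$ shows that at most $k$ of them satisfy $C$. We write $C'$ with gates of in-degree two and without constants, rejecting if it simplifies to false.

Let $w=2K+1$. The circuit $D$ consists of a \emph{base} and $L$ \emph{levels}, where $L$ is chosen later. The base has $w$ copies of $C'$ that share only their inputs. Each level has $w$ disjoint binary trees of AND gates. Each tree computes the conjunction of the $w$ outputs of the preceding level, or of the base in the case of level~1.

\emph{The skeleton.}
Each node of $D$ is replaced by a \emph{unit} made of entries, layers and exits. Every exit is a valve with exactly one neighbor in another unit.
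\begin{itemize}
\item There are $a^2$ \emph{entries}. For an input, they are relays. For an OR gate, each entry is a relay adjacent to $a$ exits of each predecessor. For an AND gate, each entry is a valve adjacent to one exit of the first predecessor and to $t_0-1$ exits of the second. This determines the number $z$ of exits that each unit must provide.
\item There are \emph{layers} $Q_0,\dots,Q_{t_0z}$ of relays with $|Q_i|=a+i$. Each vertex of $Q_0$ is adjacent to $a$ entries, every entry being used once. Each vertex of $Q_{i+1}$ is adjacent to $a$ vertices of $Q_i$. These are chosen in round-robin fashion, so a vertex of $Q_i$ is used at most $\lceil a(a+i+1)/(a+i)\rceil\le a+1$ times.
\item Each of the $z$ \emph{exits} is adjacent to its own $t_0$ vertices of the last layer.
\end{itemize}
The degree bounds of relays and valves are respected. If the hubs and the entries of a unit are active, then the whole unit becomes active.

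We can compute a number $N\le f(k)|C|^{O(1)}$, independent of $L$, that bounds the number of vertices in the units of the base, the number in the units of any one level, and $h+K(d_0+1)+1$. Let $L_0\ge1$ be a target value. If $h=0$, set $L=L_0$. If $h>0$, use density to give the hubs a type of degree $d^*\ge N(L_0+1)$, and set $L=\lfloor d^*/N\rfloor-1\ge L_0$. Then $N(L+1)\le d^*\le N(L+2)$, so the hubs have room for all relays. In both cases the completion $G$ has $n\le cNL$ vertices for a constant $c\ge1$.

We claim that if $(C,k)$ is a yes-instance, then $|\sigma(S)|\ge L$ for some $S$ with $|S|\le K$, and that otherwise $|\sigma[S]|\le(4K+3)N$ for every such $S$.

Suppose that $(C,k)$ is a yes-instance. Seed the hubs and the entries of the true inputs. By induction along $D$, the unit of every true node becomes active. This includes all $L$ levels.

Suppose that $(C,k)$ is a no-instance and $|S|\le K$. Call a node of $D$ \emph{faulty} if its unit contains a seed or is adjacent to a plug containing a seed. At most $2K$ nodes are faulty. Evaluate $D$ with all faulty nodes forced to true and all other inputs false.

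No unit of a false node contains an active vertex. Otherwise, let $u$ be the first active vertex in such a unit. It is not a seed, and by Lemma~\ref{lem:plug} its earlier neighbors are hubs or lie in units of true nodes. If $u$ is a relay, they can only be hubs, as both predecessors of a false OR gate are false; but $h<t$. If $u$ is an exit, it has at most one earlier neighbor. If $u$ is an entry of an AND gate, then one predecessor is false, so $u$ has at most $t_0-1$ earlier neighbors. Each case is a contradiction.

Some copy of $C'$ has no faulty gate. As at most $2K$ inputs are true, its output is false. Every level has a tree without faulty nodes, so by induction on the levels every tree without faulty nodes has a false output. Consequently, if $j\ge2$ and levels $j-1$ and $j$ contain no faulty node, then all nodes of level $j$ are false. The true nodes therefore lie in the base and in at most $4K+1$ levels. Adding the hubs and the vertices outside the skeleton gives the claimed bound.

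On a yes-instance, an $n^{1-\eps}$-approximation for either problem returns a value of at least $L/(cNL)^{1-\eps}\ge L^\eps/(cN)$. For $L_0>(c(4K+3)N^2)^{1/\eps}$ this exceeds $(4K+3)N$. The construction takes fpt-time, so such an algorithm implies $\FPT=\W{P}$.
\end{proof}

It remains to consider the rules that only mix threshold one with unanimity. Here a unanimous seed activates all its neighbors of threshold one. We limit its effect with a Reed--Solomon code.

\begin{theorem}\label{th:W2}
Let $\Gamma_1$ and $\Gamma_u$ be dense. For any $\eps>0$, neither \Open{} nor \Closed{} on $\Gamma$-graphs is $n^{1-\eps}$-approximable in fpt-time, unless $\FPT=\W2$.
\end{theorem}

\begin{proof}
By density there is a constant $b\ge2$ such that, for every $q\ge2$, we can find a type in $\Gamma_u$ of degree between $q^2$ and $q^b$. Fix an integer $c\ge\max\{b,3/\eps\}$.

Let $(F,k)$ be an instance of \textsc{Dominating Set} with $\nu\ge k$ vertices. Choose $(m,m)\in\Gamma$ with $m\ge\nu(kc+1)$, and $(d_1,1)\in\Gamma$ with $d_1\ge\nu+(2m)^{c-1}$. Let $q$ be the largest power of two with $\nu+q^{c-1}\le d_1$. Then $q\ge m$ and $d_1=O(q^{c-1})$. Choose $(d_2,d_2)\in\Gamma$ with $q^2\le d_2\le q^b$. All these numbers are polynomial in $\nu$. Take a set $P$ of $m$ elements of the field $\mathbb F_q$ and partition it into sets $P_u$, $u\in V(F)$, each of size at least $kc+1$. The skeleton consists of
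\begin{itemize}
\item a \emph{point} $(i,y)$ of type $(d_1,1)$ for all $i\in P$ and $y\in\mathbb F_q$;
\item a vertex $s_u$ of type $(d_2,d_2)$ for each $u\in V(F)$, adjacent to all points $(i,y)$ with $i\in\bigcup_{u'\in N_F[u]}P_{u'}$;
\item a vertex $r_f$ of type $(m,m)$ for each polynomial $f$ over $\mathbb F_q$ of degree less than $c$, adjacent to the points $(i,f(i))$, $i\in P$.
\end{itemize}
A point has degree at most $\nu+q^{c-1}$, and $s_u$ has degree at most $q^2$, so this is a skeleton. Complete it using a fixed type $(d_0,d_0)\in\Gamma$ with $d_0\ge2$. The result has $n=O(q^{c+1})$ vertices.

If $F$ has a dominating set of size at most $k$, the corresponding vertices $s_u$ activate all points, and then all $q^c$ vertices $r_f$.

Suppose that $F$ has no such set and let $|S|\le k$. There is a vertex $u$ with $s_{u'}\notin S$ for all $u'\in N_F[u]$. All neighbors of a point are unanimous, so an active point is a seed or is adjacent to one. Let $r_f\notin S$ and consider its neighbors $(i,f(i))$ with $i\in P_u$. A seed $r_g$ is adjacent to at most $c-1$ of them, because $g\ne f$. Any other seed is equal or adjacent to at most one of them. Hence one of them stays inactive, and so does $r_f$. By Lemma~\ref{lem:plug} we get $|\sigma[S]|=O(q^2)$.

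The two cases differ by a factor $\Omega(q^{c-2})$. Since $(c+1)(1-\eps)<c-2$, this factor exceeds $n^{1-\eps}$ when $\nu$ is large enough.
\end{proof}

\section{Approximable and tractable thresholds}\label{sec:positive}

We now turn to the rules that satisfy one of (T1)--(T4). We first treat the intermediate case of Theorem~\ref{th:main} and then give the exact algorithm for bounded degree.

\subsection{General graphs}

We begin by showing that the intermediate rules are hard to solve exactly. The first case of the proof adapts the reductions from \textsc{Clique} in~\cite{BCNS,LMS}.

\begin{theorem}\label{th:W1}
If $\Gamma$ is admissible, satisfies (T3) or (T4), and violates (T1) and (T2), then \Infl{} on $\Gamma$-graphs is $\W1$-hard w.r.t.\ parameter $k$.
\end{theorem}

\begin{proof}
As (T1) fails, there is a type $(d_0,t_0)\in\Gamma$ with $t_0\ge2$. We use it for the plugs. Let $(F,k)$ be an instance of \textsc{Clique}. We may assume that $k\ge t_0$ and that $F$ has a $t_0$-clique. Put $M=k(d_0+3)+2$, and create $M$ \emph{counters} of type $(d_0,t_0)$ for each $t_0$-clique of $F$. For $Q\subseteq V(F)$, let $\kappa(Q)$ be the number of $t_0$-cliques inside $Q$. If $|Q|\le k$, then $\kappa(Q)\ge\binom{k}{t_0}$ holds exactly when $Q$ is a $k$-clique.

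\textbf{Case 1:} (T3) holds. Then every type has $t\ge d/2$, so $\Gamma$ is infinite and hence dense. The skeleton consists of $V(F)$ and the counters, and its only edges join each counter to the vertices of its clique. Let $N$ be its number of vertices. Give each vertex of $V(F)$ a type of degree at least $N+k(d_0+1)+3$. By (T3) and Lemma~\ref{lem:plug}, its threshold exceeds the number of active vertices, so it is active only if it is a seed. Set $\ell=M\binom{k}{t_0}$.

Seeding a $k$-clique activates $\ell$ counters. Conversely, let $|S|\le k$ and $Q=S\cap V(F)$. A counter in $\sigma(S)$ whose clique is not inside $Q$ must be adjacent to a plug containing a seed, and there are at most $2k$ such counters. Thus
\[
|\sigma(S)|\le M\kappa(Q)+2k+k(d_0+1)+1<M(\kappa(Q)+1).
\]
So $|\sigma(S)|\ge\ell$ forces $Q$ to be a $k$-clique.

\textbf{Case 2:} (T3) fails. Then (T4) holds, so $t_0=d_0$ and $\Gamma$ contains a type $(d_1,1)$ with $d_1\ge3$. Let $\lambda$ be the number of counters. For each $u\in V(F)$, create a path $W_u$ with $\lambda$ vertices and a path $P_u$ with $\Lambda$ vertices, all of type $(d_1,1)$. Add a \emph{handle} of type $(d_0,d_0)$ adjacent to one end of each of the two paths. Join each counter to its own vertex of $W_u$, for every $u$ in its clique. Choose $\Lambda$ larger than $k(d_0+1)+1$ plus the number of skeleton vertices outside the paths $P_u$. Set $\ell=k(\Lambda+\lambda)+M\binom{k}{t_0}$.

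The handles of a $k$-clique activate $\ell$ vertices. Conversely, let $|S|\le k$ and $|\sigma(S)|\ge\ell$. All outside neighbors of a path are unanimous. Hence the path is entirely active if its closed neighborhood contains a seed, and entirely inactive otherwise. By the choice of $\Lambda$, at least $k$ paths $P_u$ are active. The sets $N[P_u]$ are pairwise disjoint, so $S$ consists of one vertex of $N[P_u]$ for each $u$ in a set $Q$ of size $k$. The set $N[P_u]$ contains no counter and is disjoint from $N[W_{u'}]$ for $u'\ne u$. Therefore the active paths, handles and counters all belong to vertices and cliques of $Q$, and
\[
|\sigma(S)|\le k(\Lambda+\lambda)+M\kappa(Q)+k+k(d_0+1)+1 .
\]
Again $Q$ must be a $k$-clique.
\end{proof}

Under (T4), an approximation follows from the grouping argument used for unanimity in~\cite{BCNS}.

\begin{proposition}\label{prop:T4}
If $\Gamma$ satisfies (T4), then \Open{} and \Closed{} on $\Gamma$-graphs are $O(2^k)$-approximable in polynomial time.
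\end{proposition}

\begin{proof}
By Lemma~\ref{lem:closed} we only treat the open version. Let $S$ be optimal. Call a vertex \emph{light} if its threshold is one, and \emph{heavy} otherwise. Heavy vertices are unanimous. By following earlier neighbors, we see that each light vertex of $\sigma(S)$ is activated by a single seed of $S$. Moreover, each neighbor of a heavy vertex of $\sigma(S)$ is a seed or a light vertex of $\sigma(S)$.

Suppose that the degrees in $\Gamma_u$ are at most a constant $D\ge1$. Then every vertex of $\sigma(S)$ lies in $\sigma(A)$ for some $A\subseteq S$ with $|A|\le D$. So the best seed set of size at most $\min\{k,D\}$ is a $2^k$-approximation.

Suppose that the degrees in $\Gamma_1$ are at most $D$. Let $\beta$ be the best value of a single seed or of a set $N(v)$ with $\deg(v)\le k$. The set $\sigma(S)$ contains at most $k\beta$ light vertices, and these have at most $Dk\beta$ neighbors. Every other $v\in\sigma(S)$ has $N(v)\subseteq S$, so there are at most $2^k\beta$ of them. The ratio is at most $2^k+(D+1)k$.
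\end{proof}

\paragraph{Unanimity with one exception}
Condition (T3) requires more work. The activated vertices still fall into $2^k$ groups, each activated by one subset $A$ of the seeds. However, $A$ is no longer the neighborhood of a vertex, and there may be $n^{\Omega(k)}$ candidates for it. We will search instead for a set of size at most $|A|$ that activates $A$.

Until the end of the proof of Lemma~\ref{lem:search}, let $H$ be a graph and $U$ a vertex set. A \emph{$U$-tree} is a nonempty subset of $U$ that induces a tree in $H$. For a $U$-tree $R$, define
\[
c_H(R)=\sum_{u\in V(H)\setminus R}\min\{2,e(u,R)\},
\]
and let $\mu_H(R)$ be the minimum of $c_H(R')$ over all $U$-trees $R'\supseteq R$. For $X\subseteq V(H)$, let $Z(X)$ be the union of $X$ and of all components of $H-X$ that are $U$-trees.

The next two lemmas are versions of the half-integrality and the persistence of the local linear program of Wahlstr\"om~\cite{Wah}; see also~\cite{IYY}. We prove them in the form needed here, in particular with the inclusion $Z(B)\subseteq Z(B')$.

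\begin{lemma}\label{lem:lp}
For a $U$-tree $R_0$, the value $\mu_H(R_0)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
We may assume that $H$ is connected. An \emph{excursion} is a walk $u_0\dots u_q$ with $q\ge2$ that has both ends and no inner vertex in $R_0$, and that satisfies $u_{i-1}\ne u_{i+1}$ for $0<i<q$. Take variables $x_u\ge0$ with $x_u=0$ on $R_0$. The weight of a walk is the sum of the variables of its vertices, with multiplicity. We minimize $\sum_u x_u$ subject to:
\begin{enumerate}
\item[(i)] every path from $R_0$ to a vertex outside $U$ has weight at least $1$;
\item[(ii)] every excursion has weight at least $2$.
\end{enumerate}
A violated constraint is found by a shortest path computation, which for (ii) uses directed edges as states. So the optimum is computable in polynomial time~\cite{GLS}. We show that it equals $\mu_H(R_0)$.

Given a $U$-tree $R\supseteq R_0$, put $x_u=0$ on $R$ and $x_u=\min\{2,e(u,R)\}$ elsewhere. A path as in (i) leaves $R$, so it has weight at least $1$. An excursion also leaves $R$, since otherwise it would be a path of the tree $R$ that leaves the subtree $R_0$ and returns to it. Let $i$ and $j$ be the first and last positions at which it is outside $R$. If $i<j$, each contributes at least $1$. If $i=j$, then $u_i$ has two neighbors in $R$ and contributes $2$. So $x$ is feasible and has value $c_H(R)$.

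Conversely, let $x$ be feasible. Let $\delta(u)$ be the least weight of a path from $R_0$ to $u$, and fix a shortest path forest with root set $R_0$. An edge $uu'$ that is neither in this forest nor inside $R_0$ forms an excursion with the forest paths to its ends. Hence
\begin{equation}\label{eq:nonforest}
\delta(u)+\delta(u')\ge2\quad\text{for every such edge.}
\end{equation}
By (i) and \eqref{eq:nonforest}, the set $R(\theta)=\{u:\delta(u)\le\theta\}$ is a $U$-tree containing $R_0$ for every $\theta\in[0,1)$. Choose $\theta$ uniformly at random.

Consider $u\notin R_0$ with parent $a$. Then $\delta(u)=\delta(a)+x_u$, and $a$ minimizes $\delta$ among the neighbors of $u$. So $u$ contributes to $c_H(R(\theta))$ only if $\delta(a)\le\theta<\delta(u)$. It contributes $2$ only if, in addition, a neighbor $u'\ne a$ has $\delta(u')\le\theta$. This neighbor is not a child of $u$, so \eqref{eq:nonforest} gives $\theta\ge2-\delta(u)$. The expected contribution of $u$ is thus zero if $\delta(a)\ge1$, at most $\delta(u)-\delta(a)=x_u$ if $\delta(u)\le1$, and at most $(1-\delta(a))+(\delta(u)-1)=x_u$ otherwise. Hence $\mu_H(R_0)\le\sum_ux_u$.
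\end{proof}

To \emph{saturate} a $U$-tree $R_0$, we add one vertex at a time, as long as the set remains a $U$-tree and its value $\mu_H$ does not increase. By Lemma~\ref{lem:lp} this takes polynomial time. The result $R$ satisfies $c_H(R)=\mu_H(R)=\mu_H(R_0)$, because a minimizer properly containing $R$ would offer another vertex to add.

\begin{lemma}\label{lem:exchange}
Let $X\subseteq B\subseteq V(H)$, and let the $U$-tree $R_0$ lie in a component $T$ of $H-B$ that is a $U$-tree. Let $R$ be obtained by saturating $R_0$ in $H-X$. Then there is a set $B'\supseteq X$ with $|B'|\le|B|$ and $Z(B)\subseteq Z(B')$ such that $R$ lies in a component of $H-B'$ that is a $U$-tree.
\end{lemma}

\begin{proof}
By deleting $X$ from $H$ and from $B$, we may assume $X=\emptyset$. Let $I\subseteq T$ be the component of $H[R\setminus B]$ that contains $R_0$. Put
\[
Y=N(R\setminus I)\setminus R,\qquad B'=(B\setminus R)\cup Y,\qquad s=\sum_{u\notin R}\min\{2,e(u,I)\}.
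\]
A vertex of $R\setminus I$ with a neighbor in $I$ belongs to $B$, and it has only one such neighbor since $R$ is a tree. Hence $c_H(I)\le s+|B\cap R|$. A vertex $u\in Y\setminus B$ has $e(u,I)\le1$, since otherwise it would close a cycle in $T$. It also has a neighbor in $R\setminus I$. Hence $c_H(R)\ge s+|Y\setminus B|$. From $c_H(R)=\mu_H(R_0)\le c_H(I)$ we obtain $|Y\setminus B|\le|B\cap R|$, that is, $|B'|\le|B|$.

Let $R'$ be the component of $H-B'$ that contains $R$, and let $Q$ be a component of $H[R'\setminus R]$. The set $Q$ avoids $B$ and $Y$, so all its neighbors in $R$ lie in $I$, and it has at least one. Thus $Q\subseteq T$. It follows that $Q$ is a $U$-tree joined to $R$ by exactly one edge. Therefore $R'$ is a $U$-tree.

Finally, $B\subseteq R\cup B'\subseteq Z(B')$. A component of $H-B'$ other than $R'$ avoids $B$. If it meets $Z(B)$, it is therefore a connected subset of a $U$-tree, and hence a $U$-tree. This shows $Z(B)\subseteq Z(B')$.
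\end{proof}

The following search is related to the enumeration of important balanced subgraphs~\cite{DJOOW} and of secluded trees~\cite{DJK}. Growing a single tree does not suffice for us, because an exchange can split the tree we are looking for into several pieces. The search therefore continues beyond some of the selected vertices.

\begin{lemma}\label{lem:search}
Given $H$, $U$, a vertex $v$ and an integer $k$, one can compute in $32^k|V(H)|^{O(1)}$ time a family of at most $32^k$ sets of size at most $k$ with the following property. For every $U$-tree $T\ni v$ with $|N(T)|\le k$, some member $X$ satisfies $|X|\le|N(T)|$ and $N[T]\subseteq Z(X)$.
\end{lemma}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $X\gets\emptyset$, $X^*\gets\emptyset$
\While{there is a vertex $w\in(\{v\}\cup N(X^*))\setminus Z(X)$}
  \If{we guess to select $w$}
    \State \Call{Select}{$w$}
  \Else
    \State $R\gets$ the saturation of $\{w\}$ in $H-X$
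    \While{$R$ has a neighbor $u$ in $H-X$}
      \State guess: either \Call{Select}{$u$} or $R\gets R\cup\{u\}$
      \State $R\gets$ the saturation of $R$ in $H-X$
    \EndWhile
  \EndIf
\EndWhile
\State \Return $X$
\end{algorithmic}
\caption{The search of Lemma~\ref{lem:search}. \textsc{Select}$(u)$ adds $u$ to $X$ and guesses whether to add it to $X^*$ as well.}
\label{alg}
\end{algorithm}

\begin{proof}
We run Algorithm~\ref{alg} for all sequences of $5k$ binary guesses. A run is discarded if it needs more guesses, if $|X|$ exceeds $k$, or if a set to be saturated is not a $U$-tree. Each run takes polynomial time. Fix $T$. We describe a good run and then count its guesses.

\emph{Correctness:}
The good run maintains $X^*=X\cap T$. For the analysis, we also maintain a set $B\supseteq X$ with
\[
|B|\le|N(T)|\qquad\text{and}\qquad N[T]\subseteq Z(B),
\]
such that, during the inner loop, $R$ lies in a component of $H-B$ that is a $U$-tree. Initially $B=N(T)$. The run selects $w$ or $u$ exactly when that vertex belongs to the current $B$. Every $w$ lies in $N[T]\subseteq Z(B)$, so an unselected $w$ lies in a component of $H-B$ that is a $U$-tree. An unselected $u$ lies in the same component as $R$, so $R\cup\{u\}$ is a $U$-tree. At each saturation we update $B$ by Lemma~\ref{lem:exchange}. Thus the invariant is preserved, and $|X|\le|N(T)|\le k$ throughout.

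When the run stops, every vertex of $T\cap Z(X)$ has all its neighbors in $Z(X)$. For a vertex of $X$ this follows from the stopping condition, and for any other vertex from the definition of $Z(X)$. Since $v\in Z(X)$ and $T$ is connected, $N[T]\subseteq Z(X)$.

\emph{Number of guesses:}
During an inner loop, consider the nonnegative integer $\mu_{H-X}(R)$. Saturation leaves it unchanged. Adding $u$ to the saturated set $R$ increases it by at least one. Selecting $u$ decreases it by at most two, because $u$ contributes at most two to the cost of any tree avoiding it. So the loop terminates, and the value is zero at its end. Hence it makes at most twice as many additions as selections. In total, the inner loops use at most $3k$ guesses.

Each iteration of the outer loop selects a vertex, since otherwise $w$ would already have been in $Z(X)$. So there are at most $k$ guesses about vertices $w$. There are also at most $k$ guesses about $X^*$. The good run uses at most $5k$ guesses.
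\end{proof}

\begin{theorem}\label{th:approx}
If $\thr(v)\ge\deg(v)-1$ for every vertex $v$, then \Open{} and \Closed{} are $2^k$-approximable in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:closed} we only treat the open version. We may assume $\opt>0$, so some vertex $v$ has $\thr(v)\le k$. If $n\le2^k$, return $\thr(v)$ of its neighbors, which gives value at least $1\ge\opt/2^k$. From now on let $n>2^k$, so that $32^k<n^5$.

For each vertex $v$ we consider the following pairs $(H,U)$. Let $U_v$ consist of $v$ and all vertices $u$ with $\thr(u)=\deg_G(u)-1$. The first pair is $(G,U_v)$. If $\thr(v)<\deg_G(v)$, we also take $(G-vz,\,U_v\setminus\{z\})$ for each edge $vz$. We apply Lemma~\ref{lem:search} to each pair with the vertex $v$, and return the best set found. This takes polynomial time.

For each of these pairs and each vertex set $X$,
\begin{equation}\label{eq:Z}
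Z(X)\subseteq\sigma[X].
\end{equation}
Indeed, take a component of $H-X$ that is a $U$-tree. Root it at $v$ if it contains $v$, and arbitrarily otherwise. Each of its vertices other than $v$ has the same neighbors in $H$ as in $G$ and needs all but one of them to be active. So these vertices become active from the leaves upwards. The vertex $v$ follows, since $\thr(v)\le\deg_H(v)$.

Now let $S$ be optimal, fix an activation order, and let $T$ be a component of $G[\sigma(S)]$ with last vertex $v$. Each vertex of $T$ has at most one neighbor that is later or never active. Charge each edge of $G[T]$ to its earlier end. No vertex is charged twice, and $v$ is not charged. As $G[T]$ is connected, it is a tree and every vertex of $T\setminus\{v\}$ is charged. Each such vertex $u$ therefore has $\thr(u)=\deg_G(u)-1$ and has all its neighbors in $T\cup S$. The vertex $v$ has at most one neighbor $z$ outside $T\cup S$, and if $z$ exists then $\thr(v)<\deg_G(v)$.

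Hence, for one of our pairs, $T$ is a $U$-tree and $N_H(T)$ equals $A_T=N_G(T)\cap S$. By \eqref{eq:Z} we have $T\subseteq\sigma(A_T)$. By Lemma~\ref{lem:search} and \eqref{eq:Z}, the algorithm finds a set $X$ with $|X|\le|A_T|$ and $A_T\subseteq\sigma[X]$. Therefore
\[
|\sigma(X)|=|\sigma[X]|-|X|\ge|\sigma[A_T]|-|A_T|=|\sigma(A_T)|.
\]
The sets $\sigma(A_T)$ cover $\sigma(S)$, and $A_T$ takes at most $2^k$ values. So one of them has size at least $\opt/2^k$.
\end{proof}

\subsection{Bounded degree graphs and regular graphs}

With unanimity thresholds, $k$ seeds activate at most $k\Delta$ vertices. With majority thresholds, neither the size nor the radius of the active set is bounded in terms of $k$ and $\Delta$. We show that the active set nevertheless contains only a few vertices of each highly connected part of the graph.

A set $X\subseteq V$ is \emph{$p$-unbreakable} if, for every partition of $V$ into two sides joined by at most $p$ edges, one side contains at most $p$ vertices of $X$. The first half of the next proof is the folklore perimeter argument of bootstrap percolation.

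\begin{lemma}\label{lem:thin}
Let $\thr(v)\ge\deg(v)/2$ for all $v$, let $|S|\le k$, and let $p=k\Delta$. Then $|\sigma[S]\cap X|\le2p+1$ for every $p$-unbreakable set $X$.
\end{lemma}

\begin{proof}
Consider the number of edges leaving a prefix of an activation order. It is at most $p$ for the prefixes contained in $S$. Appending a vertex $v\notin S$ with $j$ earlier neighbors changes it by $\deg(v)-2j\le0$. So it is at most $p$ for every prefix. If $|\sigma[S]\cap X|\ge2p+2$, then some prefix contains exactly $p+1$ vertices of $X$ and misses at least $p+1$ others, a contradiction.
\end{proof}

In a rooted tree decomposition, let $\beta(x)$ be the bag of node $x$, and let $\gamma(x)$ be the union of the bags in the subtree of $x$. The \emph{adhesion} $\adh(x)$ is the intersection of $\beta(x)$ with the bag of the parent, and is empty at the root. Put $\alpha(x)=\gamma(x)\setminus\adh(x)$. Then $N[\alpha(x)]\subseteq\gamma(x)$, and $\gamma(x)$ is partitioned into $\beta(x)$ and the sets $\alpha(y)$ of the children $y$ of $x$. We need two known results.

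\begin{theorem}[Cygan \emph{et al.}~{\cite[Theorem 1.2]{Lean}}]\label{th:lean}
Given $G$ and $p$, one can compute in $2^{O(p\log p)}n^{O(1)}$ time a rooted tree decomposition such that, for every node $x$, the bag $\beta(x)$ is $p$-unbreakable, $|\adh(x)|\le p$, and every vertex of $\adh(x)$ has a neighbor in $\alpha(x)$.
\end{theorem}

\begin{lemma}[Chitnis \emph{et al.}~\cite{CCHPP}]\label{lem:family}
Given a set of size $m$ and integers $a,b$, one can compute in $2^{O(\min\{a,b\}\log(a+b))}m^{O(1)}$ time a family of subsets such that, for all disjoint subsets $A,B$ with $|A|\le a$ and $|B|\le b$, some member contains $A$ and avoids $B$.
\end{lemma}

Our dynamic program follows the scheme used for \textsc{Minimum Bisection} in~\cite{Lean}. Its states are in the style of Ben-Zwi \emph{et al.}~\cite{BHLN}.

\begin{theorem}\label{th:fpt}
If $\thr(v)\ge\deg(v)/2$ for every vertex $v$, then \Open{} and \Closed{} can be solved in $2^{O(k\Delta\log(k\Delta))}n^{O(1)}$ time, where $\Delta$ is the maximum degree.
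\end{theorem}

\begin{proof}
By Lemma~\ref{lem:closed} we only treat the open version. Apply Theorem~\ref{th:lean} with $p=k\Delta$.

A \emph{partial solution} at a node $x$ consists of a linearly ordered set $C\subseteq\gamma(x)$ and a seed set $S\subseteq C\cap\alpha(x)$ such that every $v\in(C\cap\alpha(x))\setminus S$ has at least $\thr(v)$ earlier neighbors in $C$. Its \emph{record} consists of
\begin{itemize}
\item the ordered set $C\cap\adh(x)$;
\item for each $v\in C\cap\adh(x)$, its \emph{support}, which is the number of its earlier neighbors in $C\cap\alpha(x)$;
\item the two \emph{sizes} $|S|$ and $|C\cap\alpha(x)|$.
\end{itemize}
There are $2^{O(p\log p)}\cdot O(n^2)$ possible records.

Fix an optimal solution $S^*$ with an activation order. Restricting the order to $\gamma(x)$ and the seeds to $\alpha(x)$ gives a partial solution $P^*_x$. Bottom-up, we compute for each node $x$ a table of partial solutions with distinct records, one of which has the record of $P^*_x$. This suffices, because a partial solution at the root satisfies $C\subseteq\sigma[S]$. So a root entry with $|S|\le k$ that maximizes $|C|-|S|$ is optimal.

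\emph{Splitting a bag:}
Let $G_x$ be obtained from $G[\beta(x)]$ by turning $\adh(x)$ and the adhesion of each child into a clique. A vertex lies in $\adh(y)$ for at most $\Delta$ children $y$, since it has a neighbor in each of the corresponding disjoint sets $\alpha(y)$. So $G_x$ has maximum degree at most $\Delta+\Delta p+p\le3p^2$.

By Lemma~\ref{lem:thin}, the set $Y^*=\sigma[S^*]\cap\beta(x)$ has at most $2p+1$ vertices. Apply Lemma~\ref{lem:family} to $\beta(x)$ with $a=2p+1$ and $b=3p^2(2p+1)$, and process each member $F$ of the family as follows. Call the components of $G_x[F]$ with at most $2p+1$ vertices \emph{blocks}. For a member that contains $Y^*$ and avoids $N_{G_x}(Y^*)$, the set $Y^*$ is a union of blocks. No edge of $G$ joins two blocks, and the adhesion of $x$ or of a child meets at most one block. Assign each child to the block that its adhesion meets. The remaining children are assigned to one extra, empty block.

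\emph{Filling the table:}
For each block $K$, try every linearly ordered subset $Y\subseteq K$ and every seed set $S_Y\subseteq Y\setminus\adh(x)$. Go through the children $y$ assigned to $K$. For each, choose a table entry whose ordered set on $\adh(y)$ is $Y\cap\adh(y)$ with the order of $Y$. Keep track of the total support of each vertex of $Y$ and of the totals of the two sizes. After each child, retain only one choice for each value of this vector.

After the last child, keep a choice only if, for each $v\in Y\setminus(\adh(x)\cup S_Y)$, the total support of $v$ plus the number of its earlier neighbors in $Y$ is at least $\thr(v)$. The new support of $v\in Y\cap\adh(x)$ is its total support plus the number of its earlier neighbors in $Y\setminus\adh(x)$. Add $|S_Y|$ and $|Y\setminus\adh(x)|$ to the two sizes.

Finally, combine the blocks one at a time, taking one surviving choice for each. The sizes add up, and the rest of the record comes from the block that meets $\adh(x)$, if there is one. After each block, retain one combination per record. The table of $x$ collects the results over all $F$, again one per record.

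\emph{Correctness:}
Consider a combination. The entry chosen for a child $y$ agrees on $\adh(y)$ with the chosen sets $Y$, both as a set and as an order. Concatenate the orders of the sets $Y$, and insert the remaining vertices of each child entry consistently with the order of that entry. This gives a linearly ordered set $C$ whose restriction to each $\gamma(y)$ is the chosen entry. So the threshold condition holds in every $\alpha(y)$. The neighbors in $C$ of a vertex of $Y$ lie in $Y$ or in sets $\alpha(y)$ of children assigned to its block. Hence the test above verifies the threshold condition in $\beta(x)\setminus\adh(x)$, and the record is computed correctly.

Conversely, take a member $F$ for which $Y^*$ is a union of blocks. In each block $K$, take $Y=Y^*\cap K$ with the order and the seeds of $P^*_x$. For each child $y$, take the entry with the record of $P^*_y$. These choices pass all tests and yield the record of $P^*_x$. Later steps depend only on the retained vectors, so this record appears in the table.

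\emph{Running time:}
The family has $2^{O(p\log p)}n^{O(1)}$ members. A block allows $2^{O(p\log p)}$ choices of $Y$ and $S_Y$, and for each there are at most $(\Delta+1)^{2p+1}(n+1)^2$ vectors. The total time is $2^{O(p\log p)}n^{O(1)}$.
\end{proof}

We can now assemble the classification.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Under (T1), it is optimal to seed one vertex in each of the $k$ largest components, or in all components if there are fewer. Under (T2), the maximum degree is a constant and Theorem~\ref{th:fpt} applies. This proves the first case. The second case follows from Theorem~\ref{th:W1}, Proposition~\ref{prop:T4} and Theorem~\ref{th:approx}.

Suppose that none of (T1)--(T4) holds. If some type has $1<t<d$, apply Theorem~\ref{th:WP} and note that $\FPT=\W{P}$ implies $\FPT=\W2$. Otherwise $\Gamma=\Gamma_1\cup\Gamma_u$. As (T4) fails, both sets are infinite and hence dense, so Theorem~\ref{th:W2} applies.
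\end{proof}

Taking $\Gamma=\{(d,t)\}$ in Theorems~\ref{th:main} and~\ref{th:WP} gives the following.

\begin{corollary}\label{cor:regular}
Fix $1\le t\le d$ and consider $d$-regular graphs with all thresholds equal to $t$. If $t=1$ or $t\ge d/2$, then \Open{} and \Closed{} can be solved exactly in fpt-time. Otherwise, for any $\eps>0$, neither is $n^{1-\eps}$-approximable in fpt-time, unless $\FPT=\W{P}$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

Assuming $\FPT\ne\W1$, we determined for every admissible set of vertex types whether the spread of influence can be maximized in fpt-time, and whether it can be approximated within a function of $k$. Apart from the rules that use only the thresholds $1$ and $\deg(v)$, the border of approximability is $\deg(v)/2$ when the degrees are bounded and $\deg(v)-1$ when they are not.

Several questions remain. For unanimity thresholds, the algorithm of~\cite{BCNS} depends polynomially on $\Delta$ for each fixed $k$, whereas Theorem~\ref{th:fpt} depends on it exponentially. Can majority thresholds be handled in $f(k)\,\Delta^{f(k)}n^{O(1)}$ time? We also do not know whether all problems of the intermediate case belong to $\W1$. Finally, the hubs in Theorem~\ref{th:WP} create large complete bipartite subgraphs, so it would be interesting to see how the classification changes on planar graphs.

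\end{document}
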